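# Optimal selection and sequencing of stochastic actions when several tasks share one budget

Claude

*Autonomous unpublished manuscript*

**Abstract** An agent faces a fixed sequence of tasks. Each task has its own set of independent stochastic actions, which the agent tries one at a time until one succeeds or the agent gives up, and a single budget limits the total number of actions tried. For one task, Blatz, Fishkind and Priebe showed that optimal selections are nested and can be found greedily. With two or more tasks unspent budget has value, and the best order of the actions depends on the budget. We show that the problem can nonetheless be solved exactly in polynomial time, for any number of tasks. The key result concerns one task with a salvage value for unspent budget. If the salvage value is concave, then so is the optimal value, and optimal plans are nested in a strong sense: one more unit of budget drops no action and delays no action by more than one place. For arbitrary increasing salvage values the problem is NP-hard. Consequently, the Canadian Travellers Problem with a limit on committing disambiguations is polynomially solvable on directed chains of parallel edges and is NP-hard on directed series-parallel graphs.

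**Keywords** Stochastic sequencing · Nested solutions · Convex search cost · Canadian travellers problem

## 1 The problem

Let $\mathcal A$ be a set of $n$ *actions*. Action $\alpha$ succeeds with probability $p_\alpha\in(0,1)$, independently of the others, and then pays the *reward* $r_\alpha\in\mathbb R$. Write $q_\alpha:=1-p_\alpha$. Let $K\ge1$, let $V:\{0,1,\dots,K\}\to\mathbb R$ be a *salvage function*, and put $c(b):=V(b)-V(b-1)$. We call $V$ *concave* if $c$ is nonincreasing.

A *plan* for the budget $k\le K$ is a sequence $\sigma=(a_1,\dots,a_\ell)$ of distinct actions with $0\le\ell\le k$. The agent performs these in order, spending one unit of budget on each, and stops at the first success or at the end of the plan. It collects the reward of the successful action, if there is one, together with the salvage value of the budget that remains. The expected total is

$$f_k(\sigma)=V(k)+\sum_{i=1}^{\ell}q_{a_1}\cdots q_{a_{i-1}}\bigl(p_{a_i}r_{a_i}-c(k-i+1)\bigr).\tag{1}$$

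We wish to solve

$$P(\mathcal A,r,p,V,k):\qquad\text{maximize } f_k(\sigma)\quad\text{such that }\sigma\text{ is a plan for the budget }k,$$

and we denote the optimal value by $W(k)$.

Blatz et al. (2010) solved the case $V\equiv0$, in which nothing follows the task. We ask what happens if another task follows, and then another, all drawing on the same budget. Suppose that tasks with disjoint action sets $\mathcal A_1,\dots,\mathcal A_t$ are met in this order and that all outcomes are independent. The agent leaves a task upon a success or whenever it chooses to give up, and it never returns. At most $k$ actions may be performed altogether, and the agent seeks an adaptive policy maximizing the expected sum of rewards. We call this the *shared budget problem*. Each task is an instance of $P$ whose salvage function is the optimal value of the later tasks.

When $V\equiv0$, the selected actions are best performed in order of decreasing reward, so only a subset has to be chosen. This fails as soon as there is a second task. An agent who is short of budget prefers to begin with a likely action, since an early success saves budget for later, and Example 2 shows the optimal order reversing completely as the budget grows. Thus subset and order must be found together.

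Our main result is Theorem 11, which solves the shared budget problem in $\mathcal O(k\sum_i|\mathcal A_i|^2)$ operations. It rests on three facts about $P$ with concave $V$. An explicit recurrence solves $P$ for all budgets in $\mathcal O(n^2K)$ operations (Theorem 10). The value $W$ is again concave, so that the argument can be repeated from task to task (Proposition 8). And optimal plans are nested, despite the changes of order (Proposition 9). Concavity cannot simply be dropped: for arbitrary increasing $V$, the problem $P$ is NP-hard (Theorem 12).

Sections 1.1 and 1.2 relate the problem to path planning and to sequential search. Apart from Corollary 13, Sect. 2 does not depend on them.

### 1.1 The shared budget problem is the Canadian Travellers Problem on a chain of parallel edges

In the stochastic form of the Canadian Travellers Problem (CTP) of Papadimitriou and Yannakakis (1991), an agent seeks a walk of least expected length between two vertices of a graph, some of whose edges are traversable only with given independent probabilities. We use the budgeted variant of Blatz et al. (2010, Sect. 1.1), with directed edges. Testing, or *disambiguating*, a probabilistic edge is done at its tail and commits the agent to the edge if it is traversable. At most $k$ disambiguations are allowed.

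Blatz et al. treat two vertices joined by a *bundle*, that is, by one deterministic edge and any number of parallel probabilistic edges. Now let $v_0,v_1,\dots,v_t$ be vertices with a bundle from each $v_{i-1}$ to $v_i$. Regard each probabilistic edge as an action whose reward is the length that it saves over the deterministic edge of its bundle. The budgeted CTP from $v_0$ to $v_t$ is then exactly the shared budget problem, so Theorem 11 solves it for every $t$. In contrast, Corollary 13 shows that the problem is NP-hard when the chain may fork into parallel chains.

When observations are unlimited, Nikolova and Karger (2008) solve CTP efficiently on all directed acyclic graphs. Exact polynomial methods for other restricted classes of disambiguation problems are given by Aksakalli et al. (2011) and, for parallel avenues with fixed policies inside the avenues, by Aksakalli and Ari (2014). We know of no earlier polynomial algorithm for the budgeted problem even on two consecutive bundles.

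### 1.2 A single task with concave salvage value is sequential search with a convex cost

By Eq. 1, the $i$th trial costs $c(k-i+1)$. Hence $P$ with concave $V$ is the problem of searching until the first success when the cost is a convex function of the number of trials performed. Two extreme cases are classical. For a linear cost and no binding budget, the actions are ordered by the index $r_\alpha-c/p_\alpha$; see Kadane (1969) and Weitzman (1979). For a hard budget alone, greedy selection is optimal. Besides Blatz et al. (2010), this was found in equivalent models by Stadje (1995) and by Chade and Smith (2006).

Chade and Smith allow a convex cost, and Olszewski and Vohra (2016) and Agnetis et al. (2025) study action-dependent costs. In these models the cost is paid in advance for the actions *selected*, so the order is still given by a fixed index. Purohit et al. (2019) approximate a budgeted problem in which several successes are sought from one common pool. Berger et al. (2023) obtain structural results and query lower bounds for Pandora's problem with submodular costs, whereas our costs have increasing marginals. Amanatidis et al. (2024) give constant-factor approximations for a much more general model with time-dependent costs. To our knowledge, the exact solution for convex costs and the propagation of concavity are new.

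We borrow from Blatz et al. the idea of updating the utility of each action as other actions are conditioned upon. Our utilities are functions of the budget, and we condition on the actions in order of decreasing probability rather than greedily.

## 2 The results

Through Theorem 10, $V$ is assumed to be concave. We first recast $P$ as a problem of ordering alone.

Extend $V$ to a concave function on $\mathbb Z$ by setting $c(b):=c(K)$ for $b>K$ and $c(b):=C$ for $b\le0$. Here $C\ge c(1)$, and $C>p_\alpha r_\alpha$ for all $\alpha\in\mathcal A$. By Eq. 1, a sequence of more than $k$ actions of $\mathcal A$ is strictly worse than its first $k$ terms, so the constraint $\ell\le k$ may be ignored.

Next, introduce a symbol $\omega$, meaning "give up," which has $p_\omega=1$ and $r_\omega=0$ and which uses no budget. For a set or sequence $A$, let $Q(A):=\prod_{v\in A}q_v$, and let $|A|$ be the number of its members *other than* $\omega$. The *value* of a sequence $\sigma$ at the budget $b\in\mathbb Z$ is

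$$F_b(\sigma):=\sum_{v\in\sigma}\pi_v\bigl(r_v+V(b-i_v)\bigr).$$

Here $\pi_v$ is the probability that $v$ is the first success in $\sigma$, and $i_v$ counts the members other than $\omega$ up to and including $v$. If $\sigma$ contains $\omega$, then $F_b(\sigma)$ is $f_b$ of the plan that precedes $\omega$. Thus $W(k)$ is the largest value at $k$ of an ordering of $\mathcal A\cup\{\omega\}$.

We will use two simple facts. First,

$$F_b(\sigma\sigma')=F_b(\sigma)+Q(\sigma)F_{b-|\sigma|}(\sigma').\tag{2}$$

In particular, a segment of an optimal ordering that is reached with positive probability is itself optimally ordered for the budget with which it begins. Second, $F_b(\mu)-F_{b-1}(\mu)=\sum_v\pi_v\,c(b-i_v)$ for any sequence $\mu$, and so

$$(1-Q(\mu))\,c(b)\le F_b(\mu)-F_{b-1}(\mu)\le(1-Q(\mu))\,c(b-|\mu|).\tag{3}$$

Number the actions so that $p_{\alpha_1}\ge\dots\ge p_{\alpha_n}$, and let $U_m:=\{\omega,\alpha_1,\dots,\alpha_m\}$. Call an action $z\notin U_m$ *admissible at stage $m$* if $p_z\in(0,1)$ and $p_z\le p_v$ for all $v\in U_m$. Importantly, $z$ need not belong to $\mathcal A$, and its reward may be any real number.

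Define numbers $W^m(b)$ and, for admissible $z$, *utilities* $u^m_z(b)$, starting from

$$W^0(b):=V(b),\qquad u_z^0(b):=\max\{0,\;p_zr_z-c(b)\}.$$

With $y:=\alpha_{m+1}$, let $W^{m+1}(b):=W^m(b)+u^m_y(b)$ and

$$u_z^{m+1}(b):=\max\bigl\{\,q_yu^m_z(b-1),\;\;u^m_z(b)+q_zu^m_y(b-1)-u^m_y(b)\,\bigr\}.\tag{4}$$

The first term corresponds to performing $y$ before $z$, and the second to performing $z$ before $y$. For actions $z_1,\dots,z_l$ admissible at stage $m$, put

$$G^m_b(z_1,\dots,z_l):=W^m(b)+\sum_{i=1}^lq_{z_1}\cdots q_{z_{i-1}}\,u^m_{z_i}(b-i+1).$$

**Proposition 1** *Let $z_1,\dots,z_l$ be admissible at stage $m$, where $l\ge0$. Every ordering of $U_m\cup\{z_1,\dots,z_l\}$ in which the $z_i$ occur in this order has value at most $G^m_b(z_1,\dots,z_l)$ at the budget $b$.*

*Proof* We use induction on $m$. For $m=0$ the claim follows from Eq. 1. For the step from $m$ to $m+1$, suppose that $y=\alpha_{m+1}$ is preceded by exactly $z_1,\dots,z_j$ among the $z_i$. By induction the value is at most $G^m_b(z_1,\dots,z_j,y,z_{j+1},\dots,z_l)$.

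In $G^{m+1}_b(z_1,\dots,z_l)$, bound the $i$th utility from below by the second term of Eq. 4 if $i\le j$, and by the first term if $i>j$. The terms involving $u_y^m$, including the one in $W^{m+1}(b)$, telescope to $q_{z_1}\cdots q_{z_j}u^m_y(b-j)$. The resulting lower bound is exactly $G^m_b(z_1,\dots,z_j,y,z_{j+1},\dots,z_l)$. □

The bound is generous, because it lets each $z_i$ decide separately whether $y$ comes before it or after it. Our task is to show that $W^n(b)$ is nevertheless attained.

*Example 2* Let $\alpha_1,\alpha_2,\alpha_3$ have probabilities $.8,.5,.2$ and rewards $12,14,20$. Let $V(0)=0$, with increments as in the first row below.

| $b$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $c(b)$ | 3.5 | 2 | 1 | .5 |
| $u^0_{\alpha_1}(b)$ | 6.1 | 7.6 | 8.6 | 9.1 |
| $u^1_{\alpha_2}(b)$ | 0 | .7 | 1.2 | 1.7 |
| $u^2_{\alpha_3}(b)$ | 0 | 0 | .05 | .54 |
| $W^3(b)$ | 9.6 | 13.8 | 16.35 | 18.34 |
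| optimal plan | $(\alpha_1)$ | $(\alpha_1,\alpha_2)$ | $(\alpha_2,\alpha_1,\alpha_3)$ | $(\alpha_3,\alpha_2,\alpha_1)$ |

Three features of this example deserve attention.

1. The optimal plans are unique, and no single order of the actions is consistent with all of them.
2. When the budget grows by one, an action may advance several places, but none falls back by more than one. Proposition 9 shows that this is typical.
3. Each listed plan attains $W^3(b)$, and the increments $9.6,\,4.2,\,2.55,\,1.99$ decrease. Propositions 7 and 8 prove the corresponding general statements.

Fix a stage $m$ and drop it from the notation, writing $U:=U_m$. Suppose that we have an ordering $\tau_b$ of $U$ for every $b\in\mathbb Z$. A *prefix* of an ordering is the set of its first few members, and $\tau_b[A]$ denotes the restriction of $\tau_b$ to $A$. A *cut at $b$* is a set that is a prefix of both $\tau_b$ and $\tau_{b-1}$. The cuts at $b$ form a chain from $\emptyset$ to $U$. The *splice* of an admissible action $z$ at a cut $A$ is the ordering

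$$\sigma_b(z,A):=\tau_b[A]\;\;z\;\;\tau_{b-1}[U\setminus A].$$

We say that stage $m$ is *regular* if the $\tau_b$ can be chosen with $F_b(\tau_b)=W^m(b)$ in such a way that, for every admissible $z$ and every $b$,

- **(R1)** some cut $A$ at $b$ satisfies $F_b(\sigma_b(z,A))=W^m(b)+u_z(b)$;
- **(R2)** $u_z(b+1)-u_z(b)$ is nondecreasing in $r_z$ when $p_z$ is held fixed.

In Propositions 3–6 the stage is assumed to be regular. By Proposition 1, the $\tau_b$ and the splices in (R1) are then optimal orderings. Call a cut as in (R1) *best*, and let $B_z(b)$ be the largest best cut.

The value of $\sigma_b(z,A)$ is affine in $r_z$ with slope $p_zQ(A)$, and $W^m(b)+u_z(b)$ is the maximum of these values. Hence $u_z(b)$ is convex and piecewise linear in $r_z$, with

$$\text{left derivative}\quad p_z\,Q(B_z(b)).\tag{5}$$

Nothing after $\omega$ affects the value of an ordering. So if $\omega\in B_z(b)$, then $B_z(b)=U$ and $u_z(b)=0$. Otherwise $Q(B_z(b))>0$.

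**Proposition 3** *Let $z$ and $z'$ be admissible.*

*(a) $B_z(b+1)\subseteq B_z(b)$.*

*(b) If $p_{z'}=p_z$ and $r_{z'}\ge r_z$, then $B_{z'}(b)\subseteq B_z(b)$.*

*(c) If $A:=B_z(b)$ is contained in $A':=B_{z'}(b-1)$, then the "double splice"*

$$\tau_b[A]\;\;z\;\;\tau_{b-1}[A'\setminus A]\;\;z'\;\;\tau_{b-2}[U\setminus A']$$

*has value $G_b(z,z')$ at the budget $b$.*

*Proof* In (a) and (b), the set on the left is a prefix of $\tau_b$. By Eq. 5, together with (R2) in case (a) and convexity in case (b), its $Q$ is at least $Q(B_z(b))$. If it strictly contained $B_z(b)$, then we would have $B_z(b)\ne U$ and $Q(B_z(b))>0$, and the larger set would have a strictly smaller $Q$. This proves (a) and (b).

For (c), the double splice arises from $\sigma_b(z,A)$ by a change to the part after $z$. The same change turns $\tau_{b-1}$ into $\sigma_{b-1}(z',A')$, where it gains $u_{z'}(b-1)$. By Eq. 2, in $\sigma_b(z,A)$ it gains $q_zu_{z'}(b-1)$. □

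In its best splice at $b$, the action $z$ is performed with $h:=b-|B_z(b)|$ units of budget in hand, so the unit that it consumes is worth $\kappa:=c(h)$. Call an admissible action $z'$ a *companion of $z$ at $b$* if it is at least as likely as $z$ and has the same index at this price:

$$p_{z'}\ge p_z\qquad\text{and}\qquad r_{z'}-\kappa/p_{z'}=r_z-\kappa/p_z=:\lambda .$$

**Proposition 4** *If $z'$ is a companion of $z$ at $b$, then $B_{z'}(b)=B_z(b)$.*

*Proof* Let $A\subsetneq A'$ be cuts at $b$, one of which is $B_z(b)$. If $Q(A)=0$, then the splices at $A$ and $A'$ have equal values for every action, so assume that $Q(A)>0$. Put $M:=A'\setminus A$, $\beta:=b-|A|$, and

$$D:=F_\beta(\tau_b[M])-F_{\beta-1}(\tau_{b-1}[M]).$$

The segments $\tau_b[M]$ and $\tau_{b-1}[M]$ are optimal for the budgets $\beta$ and $\beta-1$, respectively. Replacing either one by the other and applying Eq. 3 gives

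$$(1-Q(M))\,c(\beta)\le D\le(1-Q(M))\,c(\beta-|M|).$$

By Eq. 2, for any admissible $a$,

$$F_b(\sigma_b(a,A))-F_b(\sigma_b(a,A'))=p_aQ(A)\Bigl[(1-Q(M))\,r_a-\frac{D}{p_a}+E\Bigr],$$

where $E$ does not depend on $a$. In passing from $a=z$ to $a=z'$, the bracket changes by

$$\Bigl(\frac1{p_z}-\frac1{p_{z'}}\Bigr)\bigl(D-(1-Q(M))\kappa\bigr).$$

If $B_z(b)=A$, then $\kappa=c(\beta)$ and the change is nonnegative. If $B_z(b)=A'$, then $\kappa=c(\beta-|M|)$ and the change is nonpositive. So for $z'$, as for $z$, the cut $B_z(b)$ is at least as good as every smaller cut and strictly better than every larger one. □

For admissible $z$ and $y$, the advantage of performing $z$ before $y$ is measured by

$$S_b(z,y):=G_b(z,y)-G_b(y,z)=u_z(b)-q_yu_z(b-1)-u_y(b)+q_zu_y(b-1).$$

The next proposition is the heart of the argument. It says that the preferred order of $z$ and a companion at $b$ switches between the budgets $b$ and $b+1$.

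**Proposition 5** *If $z'$ is a companion of $z$ at $b$, then $S_b(z,z')\le0\le S_{b+1}(z,z')$.*

*Proof* We begin with three identities. Let $\mu$ be a sequence of members of $U$ and let $\beta\in\mathbb Z$. Write $d:=|\mu|$, $Q:=Q(\mu)$, $p:=p_z$, $q:=q_z$, and

$$\Delta_\gamma:=F_\gamma(\mu)-F_{\gamma-1}(\mu),\qquad J_\gamma:=F_\gamma(z\mu)-F_\gamma(\mu z),$$

$$\Gamma:=F_\beta(\mu)+Q\bigl(\kappa+\lambda+V(\beta-d-1)\bigr)-\lambda-V(\beta).$$

Both $a=z$ and $a=z'$ satisfy $p_ar_a=\kappa+p_a\lambda$. Hence, for $\{a,a'\}=\{z,z'\}$,

$$F_{\beta+1}(a\mu a')=\kappa+\lambda+V(\beta)+q_a\Gamma-q_aq_{a'}Q\bigl(\lambda+V(\beta-d-1)\bigr),$$

and therefore

$$F_{\beta+1}(z\mu z')-F_{\beta+1}(z'\mu z)=(p_{z'}-p_z)\,\Gamma.\tag{6}$$

Also,

$$J_\gamma=(1-Q)\kappa+p\bigl(\lambda+V(\gamma-1)\bigr)-pQ\bigl(\lambda+V(\gamma-d-1)\bigr)+qF_{\gamma-1}(\mu)-F_\gamma(\mu).$$

Taking $\gamma=\beta+1$ and $\gamma=\beta$ and rearranging, we obtain

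$$p\Gamma=-J_{\beta+1}+\bigl[(1-Q)\kappa-\Delta_{\beta+1}\bigr]+pQ\bigl[\kappa-c(\beta-d)\bigr],\tag{7}$$

$$p\Gamma=-J_\beta+q\bigl[(1-Q)\kappa-\Delta_\beta\bigr]+p\bigl[\kappa-c(\beta)\bigr].\tag{8}$$

Now let $B:=B_z(b)$, which equals $B_{z'}(b)$ by Proposition 4.

For the first inequality, Proposition 3 gives $B\subseteq B_{z'}(b-1)$. Thus there is a double splice $\tau_b[B]\,z\,\mu\,z'\cdots$ of value $G_b(z,z')$, with $\mu=\tau_{b-1}[B_{z'}(b-1)\setminus B]$. We claim that exchanging $z$ and $z'$ does not lower its value. This is clear if $Q(B)=0$. Otherwise take $\beta:=h-1$, so that $\kappa=c(\beta+1)$. The optimal ordering $\sigma_b(z,B)$ begins with $\tau_b[B]\,z\,\mu$, so $J_{\beta+1}\ge0$. Both brackets in Eq. 7 are nonpositive, by Eq. 3 and concavity. Hence $\Gamma\le0$, and Eq. 6 proves the claim. By Proposition 1 the exchanged ordering has value at most $G_b(z',z)$. Thus $S_b(z,z')\le0$.

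For the second inequality, Proposition 3 gives $L:=B_{z'}(b+1)\subseteq B$. Thus there is a double splice $\tau_{b+1}[L]\,z'\,\mu\,z\cdots$ of value $G_{b+1}(z',z)$, with $\mu=\tau_b[B\setminus L]$. Again we claim that exchanging $z$ and $z'$ does not lower the value, and again we may assume that $Q(L)>0$. Take $\beta:=b-|L|$, so that $\kappa=c(\beta-d)$. The optimal ordering $\sigma_b(z,B)$ begins with $\tau_b[L]\,\mu\,z$, so $J_\beta\le0$. Both brackets in Eq. 8 are nonnegative. Hence $\Gamma\ge0$, and Eq. 6 proves the claim. Proposition 1 now yields $S_{b+1}(z,z')\ge0$. □

**Proposition 6** *Let $y$ and $z$ be admissible, with $p_z\le p_y$. For every $b$, at least one of the following holds:*

*(a) $S_b(z,y)\le0$ and $B_y(b)\subseteq B_z(b)$;*

*(b) $S_{b+1}(z,y)>0$, $B_z(b)\subseteq B_y(b)$, and $B_z(b)\ne U$.*

*Proof* For every integer $\gamma$, the function $S_\gamma(z,y)$ is continuous and piecewise linear in $r_y$. By Eq. 5 and Proposition 3(a), its left derivative is

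$$-p_y\bigl[Q(B_y(\gamma))-q_zQ(B_y(\gamma-1))\bigr]\le-p_yp_z\,Q(B_y(\gamma-1))\le0.\tag{9}$$

Let $z'$ be the companion of $z$ at $b$ with $p_{z'}=p_y$. If $r_y\ge r_{z'}$, then $S_b(z,y)\le S_b(z,z')\le0$ and $B_y(b)\subseteq B_{z'}(b)=B_z(b)$, which is (a).

Suppose instead that $r_y<r_{z'}$, so that $B_z(b)=B_{z'}(b)\subseteq B_y(b)$. If $B_z(b)=U$, then $B_y(b)$, $B_y(b-1)$ and $B_z(b-1)$ also equal $U$. All four utilities in $S_b(z,y)$ then vanish, and (a) holds. If $B_z(b)\ne U$, then by Eq. 9 the left derivative of $S_{b+1}(z,\cdot)$ at $r_{z'}$ is strictly negative. Hence $S_{b+1}(z,y)>S_{b+1}(z,z')\ge0$, which is (b). □

**Proposition 7** *Every stage is regular. At stage $0$ we have $\tau_b=(\omega)$, and $B_z(b)$ is $\emptyset$ if $p_zr_z>c(b)$ and $\{\omega\}$ otherwise. With $y:=\alpha_{m+1}$, the orderings and largest best cuts of stage $m+1$ are obtained from those of stage $m$ by*

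$$\tau'_b=\sigma_b(y,B_y(b)),\qquad B'_z(b)=\begin{cases}B_z(b)&\text{if }S_b(z,y)>0,\\ B_z(b-1)\cup\{y\}&\text{otherwise.}\end{cases}\tag{10}$$

*Proof* At stage $0$ the two splices have values $V(b)+p_zr_z-c(b)$ and $V(b)$. This gives (R1) and the stated cuts, and (R2) follows from $c(b+1)\le c(b)$.

Suppose that stage $m$ is regular, and let $z$ be admissible at stage $m+1$. Abbreviate $Y_b:=B_y(b)$, $Z_b:=B_z(b)$ and $S_b:=S_b(z,y)$. Define $\tau'_b$ by Eq. 10, and let $Z'_b$ be the set on the right of its second formula. Then $F_b(\tau'_b)=W^{m+1}(b)$, and Eq. 4 says that

$$W^{m+1}(b)+u^{m+1}_z(b)=\max\{G_b(y,z),\,G_b(z,y)\}.$$

We first verify (R1). If $S_b>0$, then Proposition 6(b) holds at $b$, so $Z_b\subseteq Y_b\subseteq Y_{b-1}$. Therefore $Z_b$ is a prefix of both $\tau'_b$ and $\tau'_{b-1}$. The splice of $z$ there is

$$\tau_b[Z_b]\;\;z\;\;\tau_{b-1}[Y_{b-1}\setminus Z_b]\;\;y\;\;\tau_{b-2}[U\setminus Y_{b-1}],$$

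which has value $G_b(z,y)$ by Proposition 3(c). If $S_b\le0$, then Proposition 6(a) holds at $b-1$, so $Y_b\subseteq Y_{b-1}\subseteq Z_{b-1}$. Since $Z_{b-1}$ is a prefix of $\tau_{b-1}$ and of $\tau_{b-2}$, the set $Z_{b-1}\cup\{y\}$ is a prefix of both $\tau'_b$ and $\tau'_{b-1}$. The splice of $z$ there is

$$\tau_b[Y_b]\;\;y\;\;\tau_{b-1}[Z_{b-1}\setminus Y_b]\;\;z\;\;\tau_{b-2}[U\setminus Z_{b-1}],$$

which has value $G_b(y,z)$. In both cases $Z'_b$ is a best cut at stage $m+1$.

Next we verify (R2). By Eq. 5 and Proposition 3(a), $S_b$ is continuous and nondecreasing in $r_z$. So whichever of the conditions $S_b>0$ and $S_b\le0$ holds, it persists when $r_z$ is slightly decreased. It follows that

$$u_z^{m+1}(b)=q_yu^m_z(b-1)+\max\{0,S_b\}$$

has left derivative $p_zQ(Z'_b)$ in $r_z$. It now suffices to show that $Z'_{b+1}\subseteq Z'_b$. If $S_b>0$, then $S_{b+1}>0$ by Proposition 6, so $Z'_{b+1}=Z_{b+1}\subseteq Z_b=Z'_b$. If $S_b\le0$, then $Z'_{b+1}\subseteq Z_b\cup\{y\}\subseteq Z_{b-1}\cup\{y\}=Z'_b$. Hence stage $m+1$ is regular.

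Finally, comparing left derivatives with Eq. 5 gives $Q(Z'_b)=Q(B'_z(b))$. If this number is positive, then the two cuts coincide. Suppose that it is zero. Since $S_b>0$ would imply $Z_b\ne U$, we must have $S_b\le0$ and $Z_{b-1}=U$. Then $Z'_b=U_{m+1}$, which is the largest cut of all. □

Propositions 1 and 7 show that $W^n(k)=W(k)$. They also show that $u^m_z(b)$ is exactly the increase in the optimal value when $z$ is added to $U_m$. We now draw the two structural conclusions.

**Proposition 8** *If $V$ is concave, then $W$ is concave.*

*Proof* Let $z$ be admissible at stage $n$, and fix $b$. When $r_z$ is sufficiently negative, $u_z(b+1)=u_z(b)=0$. When $r_z$ is sufficiently large, the best cut is $\emptyset$, so that

$$W^n(\gamma)+u_z(\gamma)=p_z\bigl(r_z+V(\gamma-1)\bigr)+q_zW^n(\gamma-1)\qquad\text{for }\gamma=b,\,b+1.$$

By (R2), we have $u_z(b+1)-u_z(b)\ge0$ for such large $r_z$. That is,

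$$W^n(b+1)-W^n(b)\le p_z\,c(b)+q_z\bigl(W^n(b)-W^n(b-1)\bigr).$$

Now let $p_z\to0$. □

**Proposition 9** *Let $V$ be concave, let $0\le k<K$, and let $\sigma$ be any optimal plan for the budget $k$. Then there is an optimal plan $\sigma'$ for the budget $k+1$ such that*

*(a) $\sigma'$ contains every action of $\sigma$, and at most one other action;*

*(b) the action in position $i$ of $\sigma$ is in position at most $i+1$ of $\sigma'$;*

*(c) if $\alpha$ precedes $\alpha'$ in $\sigma$ and $p_\alpha<p_{\alpha'}$, then $\alpha$ precedes $\alpha'$ in $\sigma'$.*

*Proof* We first treat the orderings built in Proposition 7. Let $h_b(v)$ be $b$ minus the number of actions other than $\omega$ that precede $v$ in $\tau_b$, and write $\alpha_0:=\omega$. We claim that at every stage

- (i) $h_b(v)$ is nondecreasing in $b$;
- (ii) if $i>j$ and $\alpha_i$ precedes $\alpha_j$ in $\tau_b$, then it also does so in $\tau_{b+1}$.

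Both claims are trivial at stage $0$. Consider the step that adds $y$. For pairs involving $y$, and for $v=y$, they follow from $B_y(b+1)\subseteq B_y(b)$.

For $v\in U$, the new number $h'_b(v)$ equals $h_b(v)$ or $h_{b-1}(v)$. Hence $h'_b(v)\le h_b(v)\le h'_{b+1}(v)$, which gives (i). Similarly, two members of $U$ are ordered in $\tau'_b$ as they are in $\tau_b$ or in $\tau_{b-1}$. So if $i>j$ and $\alpha_i$ precedes $\alpha_j$ in $\tau'_b$, then by induction it does so in both $\tau_b$ and $\tau_{b+1}$, and hence in $\tau'_{b+1}$. This gives (ii).

At stage $n$, claims (i) and (ii) give (b) and (c) for the constructed plans. Applied to $\omega$, they give (a).

Now let $\sigma=(a_1,\dots,a_\ell)$ be an arbitrary optimal plan, and let $\varepsilon>0$. Add $\varepsilon(\ell-i+1)$ to the reward of $a_i$, and subtract $\varepsilon$ from the reward of every action outside $\sigma$. For every pattern of successes and failures, $\sigma$ collects at least as much of this perturbation as any other plan. For each other plan, it collects strictly more on some pattern with one or two successes. So $\sigma$ is the unique optimal plan at $k$ for the perturbed rewards, and it is therefore the constructed one. The constructed plan at $k+1$ satisfies (a)–(c). As there are finitely many plans, one of them occurs along a sequence $\varepsilon\to0$, and by continuity it is optimal for the original rewards. □

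Part (b) says that each action is performed with at least as much budget in hand as before.

The following algorithm carries out Eqs. 4 and 10. It abbreviates $p_{\alpha_i},q_{\alpha_i},r_{\alpha_i}$ to $p_i,q_i,r_i$, and it stores in $j[i,b]$ the number of members of $B_{\alpha_i}(b)$, this time counting $\omega$.

```
algorithm BEST PLANS(A, r, p, V)
  number the actions so that p_1 ≥ p_2 ≥ ... ≥ p_n
  for b = 0 : K, do
    W[b] := V(b);  T[b] := (ω)
    for i = 1 : n, do
      if b ≥ 1 and p_i r_i > c(b)
        then u[i,b] := p_i r_i − c(b);  j[i,b] := 0
        else u[i,b] := 0;               j[i,b] := 1
    endfor
  endfor
  for m = 1 : n, do
    for b = K down to 1, do
      W[b] := W[b] + u[m,b]
      T[b] := (first j[m,b] entries of T[b]), α_m,
              (T[b−1] without its first j[m,b] entries)
      for i = m+1 : n, do
        early := u[i,b] + q_i u[m,b−1] − u[m,b]
        late  := q_m u[i,b−1]
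        if early > late
          then u[i,b] := early
          else u[i,b] := late;  j[i,b] := j[i,b−1] + 1
      endfor
    endfor
    append α_m to T[0], and add 1 to j[i,0] for each i > m
  endfor
return W, T
```

**Theorem 10** *If $V$ is concave, then* BEST PLANS *performs $\mathcal O(n^2K)$ operations. For each $k=0,1,\dots,K$, the part of $T[k]$ before $\omega$ solves $P(\mathcal A,r,p,V,k)$, and $W[k]$ is its value.*

*Proof* Let $b\le0$ and $z\in\mathcal A\setminus U_m$. The choice of $C$ and induction on $m$ give $u_z^m(b)=0$ and $B_z(b)=U_m$. This justifies the treatment of $b=0$. For $b\ge1$, the loop runs downward in $b$, so the entries at $b-1$ still belong to the previous stage when they are read. Since $\mathtt{early}-\mathtt{late}=S_b(\alpha_i,\alpha_m)$, the updates are exactly Eqs. 4 and 10. Optimality follows from Propositions 1 and 7. Each of the $nK$ pairs $(m,b)$ takes $\mathcal O(n)$ operations. □

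**Theorem 11** *For tasks with action sets $\mathcal A_1,\dots,\mathcal A_t$ and a shared budget $k\ge1$, an optimal adaptive policy can be computed in $\mathcal O(k\sum_i|\mathcal A_i|^2)$ operations. The optimal value is concave in the budget, and the optimal plans for each task are nested, as in Proposition 9, in the budget with which that task is reached.*

*Proof* Let $V_i(b)$ be the optimal expected reward from tasks $i,\dots,t$ when $b$ units remain, with $V_{t+1}\equiv0$. By independence, the earlier tasks matter only through $b$. Within a task, the agent has a decision to make only as long as all of its trials there have failed, so a deterministic rule for that task is a plan. Thus $V_i(b)$ is the optimal value of $P(\mathcal A_i,r,p,V_{i+1},b)$. By Proposition 8 and backward induction, every $V_i$ is concave. Apply Theorem 10 and Proposition 9 for $i=t,t-1,\dots,1$. □

We add a few remarks on the scope of these results.

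1. We may assume that $k\le\sum_i|\mathcal A_i|$. Each stored value or utility is the expected reward of a policy, or a difference of two such rewards, so for rational data all numbers have polynomial length.
2. Rewards may be any real numbers. A fee $\phi_\alpha$ for performing $\alpha$ is therefore handled by replacing $r_\alpha$ with $r_\alpha-\phi_\alpha/p_\alpha$.
3. An average of concave functions is concave. So the method also applies when each task is drawn independently from a known finite list and is revealed on arrival.
4. Among nondecreasing salvage functions, nesting characterizes concavity. Indeed, if $c(b)<c(b+1)$, then a lone action with $c(b)<p_\alpha r_\alpha<c(b+1)$ is performed at the budget $b$ but not at $b+1$.
5. For $V\equiv0$ and positive rewards, Proposition 9(a) recovers the nesting result of Blatz et al. (2010). In that case their $\mathcal O(n^2)$ algorithm is faster than ours.

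We close by showing that efficient solvability is also lost without concavity. The proof embeds in the objective a quadratic form that encodes Partition, in the spirit of the half-product problems of Badics and Boros (1998).

**Theorem 12** *If $V$ is an arbitrary strictly increasing function given as a table, then it is NP-hard to find an optimal plan for $P(\mathcal A,r,p,V,k)$. This holds even when $k=n$ and the rewards are positive.*

*Proof* We reduce from Partition (Karp 1972): given positive integers $d_1,\dots,d_N$, decide whether $\sum_id_ix_i=0$ for some $x\in\{-1,1\}^N$. Put

$$D:=\sum_id_i,\qquad H:=2ND^2,\qquad\Lambda:=3H,\qquad\varepsilon:=\Lambda^{-7}.$$

Introduce letters $\mathsf a_i,\mathsf g_i,\mathsf b_i$ for $1\le i\le N$, with distinct *levels* $\theta$ and with *amplitudes* $\delta$ given by

$$\theta(\mathsf a_i)=i,\quad\theta(\mathsf g_i)=H+i,\quad\theta(\mathsf b_i)=2H+i,\qquad\delta(\mathsf a_i)=\delta(\mathsf b_i)=d_i,\quad\delta(\mathsf g_i)=D^2.$$

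Let $e_1e_2\cdots e_n$, with $n=6N$, be the word

$$\mathsf a_N\cdots\mathsf a_1\;(\mathsf g_1\mathsf a_1\mathsf b_1\mathsf g_1)\cdots(\mathsf g_N\mathsf a_N\mathsf b_N\mathsf g_N)\;\mathsf b_N\cdots\mathsf b_1,$$

in which each letter occurs twice. Put $T_t:=\theta(e_t)$ and $T_{n+1}:=0$. Note that $\Lambda\ge6$ and that $\Lambda$ bounds $n$, the levels and the amplitudes.

Each letter $e$ gives two actions $e^+$ and $e^-$, with failure probabilities

$$q_{e^\pm}:=\bar q_e\bigl(1\pm\varepsilon^2\delta(e)\bigr),\qquad\text{where }\bar q_e:=\tfrac12\bigl(1-\varepsilon\theta(e)\bigr).$$

Let $\gamma_0:=0$ and $\gamma_t:=(T_t-T_{t+1})/(\bar q_{e_1}\cdots\bar q_{e_t})$ for $1\le t\le n$, and let $\kappa:=1+\max_t|\gamma_t|$. Define

$$r_\alpha:=4\kappa+\kappa/p_\alpha,\qquad V(0):=0,\qquad c(n-t):=\kappa+\gamma_t>0\quad(0\le t<n).$$

All of these numbers have polynomial length.

Take $k=n$. Since $p_\alpha\ge1/4$, every summand in Eq. 1 is positive, so an optimal plan $(a_1,\dots,a_n)$ uses all of the actions. For such a plan, put $Q_t:=q_{a_1}\cdots q_{a_t}$ and $\xi_t:=q_{a_t}/\bar q_{e_t}-1$. Both $Q_n$ and $\sum_tQ_{t-1}p_{a_t}=1-Q_n$ are independent of the order. So by Eq. 1 and summation by parts, $f_n$ equals a constant minus

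$$R:=\sum_{t=1}^n\gamma_tQ_t-T_1=\sum_{t=1}^nT_t\,\xi_t\prod_{j<t}(1+\xi_j).$$

Let $\theta_t$ be the level of the letter of $a_t$. Then $|\xi_t-\varepsilon(T_t-\theta_t)|\le4\varepsilon^2\Lambda^2$ and $|\xi_t|\le2\varepsilon\Lambda$. Using $\sum_t\theta_t^2=\sum_tT_t^2$, we obtain

$$\Bigl|R-\frac\varepsilon2\sum_t(T_t-\theta_t)^2\Bigr|\le12\varepsilon^2\Lambda^5\le\frac\varepsilon3 .$$

Call the plan *proper* if $a_t\in\{e_t^+,e_t^-\}$ for all $t$. A proper plan has $R\le\varepsilon/3$. An improper plan has at least two positions with $\theta_t\ne T_t$, and so it has $R\ge2\varepsilon/3$. Thus every optimal plan is proper.

A proper plan is described by the sign $x_e$ used at the first occurrence of each letter $e$. Its $\xi_t$ equals $\varepsilon^2\delta(e)x_e$ at the first occurrence of $e$, and the negative of this at the second. The terms of $R$ that are linear in $\xi$ therefore cancel, and

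$$|R-\varepsilon^4\Phi(x)|\le\varepsilon^6\Lambda^7<\varepsilon^4/2,\qquad\text{where }\Phi(x):=\varepsilon^{-4}\sum_{j<t}T_t\,\xi_j\xi_t .$$

Since $\Phi$ takes integer values, an optimal plan minimizes $\Phi$.

The two occurrences of a single letter contribute a constant to $\Phi$. Two letters in the pattern $e\,e\,e'e'$ or $e\,e'e'e$ contribute $0$. Two letters in the crossing pattern $e\,e'e\,e'$ contribute

$$\bigl(\theta(e')-\theta(e)\bigr)\,\delta(e)\,\delta(e')\,x_ex_{e'}.$$

The crossing pairs $(e,e')$ of our word are $(\mathsf a_i,\mathsf g_i)$, $(\mathsf g_i,\mathsf b_i)$, and $(\mathsf a_i,\mathsf b_j)$ for $j<i$. Hence, up to a constant,

$$\Phi(x)=HD^2\sum_id_i\,x_{\mathsf g_i}(x_{\mathsf a_i}+x_{\mathsf b_i})+\sum_{j<i}(2H+j-i)\,d_id_j\,x_{\mathsf a_i}x_{\mathsf b_j}.$$

The first part is minimized exactly when $x_{\mathsf a_i}=x_{\mathsf b_i}=-x_{\mathsf g_i}$ for all $i$, and otherwise it exceeds its minimum by at least $2HD^2$. The second part is less than $HD^2$ in absolute value. So a minimizer of $\Phi$ has $x_{\mathsf a_i}=x_{\mathsf b_i}=-x_{\mathsf g_i}=:x_i$ for all $i$. For such signs, the second part differs from

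$$H\Bigl(\sum_id_ix_i\Bigr)^2-H\sum_id_i^2$$

by at most $ND^2/2=H/4$. Consequently, if the Partition instance has a solution, then the signs read from any optimal plan are a solution. □

**Corollary 13** *The budgeted CTP of Sect. 1.1 is solvable in polynomial time on directed chains of bundles. Finding an optimal policy is NP-hard on directed series-parallel graphs consisting of one bundle followed by parallel chains of bundles.*

*Proof* The first statement is Theorem 11. For the second, take an instance from Theorem 12 and allow $n$ disambiguations. Join the origin to a vertex $v$ by a bundle with a deterministic edge of length $l_0:=\max_\alpha r_\alpha$ and, for each action $\alpha$, a probabilistic edge of length $l_0-r_\alpha$ and probability $p_\alpha$.

Let $g:=\max_{1\le b\le n}c(b)$ and $L:=gn+V(n)$. For each $j=0,\dots,n$, join $v$ to the destination by a separate chain. It begins with a deterministic edge of length $L-gj-V(j)\ge0$ and continues with $j$ bundles. Each of these has a deterministic edge of length $2g$ and one probabilistic edge of length $0$ and probability $1/2$.

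With $b$ disambiguations in hand, the least expected length along chain $j$ is $L-V(j)+g\max\{0,j-b\}$. The minimum of this over $j$ is $L-V(b)$. So using the plan $\sigma$ on the first bundle and continuing optimally gives the expected length $l_0+L-f_n(\sigma)$. An optimal policy therefore yields an optimal plan. □
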